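# Uniformly isospectral surfaces and manifolds for metric measure Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\rho$-spectrum of a metric measure space records the eigenvalues of a ball-averaging Laplacian at every radius $\rho$. It has been proposed as a signature for statistical shape analysis. We show that it does not determine a connected shape equipped with its intrinsic distance and volume. There are arbitrarily large families of non-isometric closed polyhedral surfaces, and of compact flat surfaces with smooth boundary, whose spectra agree for all $\rho$. Among closed manifolds with Riemannian metrics of class $C^{1,\alpha}$ for every $\alpha<1$, we construct a continuous such family in dimension eight, and a pair in dimension six that is not homotopy equivalent. In all these examples the local distributions of distances agree as well. The case of closed manifolds with smooth metrics is left open.

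## 1. Introduction

Geometric data are often modelled as metric measure spaces (mm-spaces), two of which are isomorphic if a measure-preserving isometry maps one onto the other. The Gromov–Wasserstein distance [12] separates isomorphism classes but is hard to compute. One therefore compares signatures, and it matters what a signature forgets.

Mordant and Munk [14] propose as a signature the spectra, for all $\rho>0$, of the $\rho$-Laplacians of Burago, Ivanov and Kurylev [4]. They show that it separates several finite spaces which distributions of distances do not. They also derive necessary conditions for two finite spaces to be *uniformly isospectral*, that is, isospectral for every $\rho$.

Abstract finite examples of this phenomenon are easy to give. Take two graphs with the same Laplace spectrum, and put distance 1 between adjacent vertices and distance 2 between other pairs. Only one threshold graph then carries information. For a connected shape with its intrinsic distance, a continuum of different operators must be matched. Small radii detect the Laplace–Beltrami spectrum of a closed manifold [4, Section 3.1], while large radii are sensitive to the cut locus. One could hope that these data together identify the shape.

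The classical isospectral constructions do not settle this. The method of Sunada [16], extended in [2, 5], applies to operators that lift to a common covering space; see [15, Section 6]. It has been carried over to Dirichlet-to-Neumann operators at all frequencies [7] and to the Cheeger Laplacian of mm-spaces [17]. The $\rho$-Laplacian, however, lifts in this way only while the balls of radius $\rho$ in the covering space project injectively. For the simpler global distribution of distances, Mémoli and Needham [13] give non-congruent polyhedral surfaces that it cannot separate, using the Euclidean distance. We know of no earlier pair of non-isometric connected surfaces or manifolds that is uniformly isospectral for the intrinsic distance.

In this paper, we construct uniformly isospectral examples of three kinds:

- arbitrarily many non-isometric closed polyhedral surfaces, and likewise compact flat surfaces with $C^\infty$ boundary (Theorem 4.1);
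- a continuous family of non-isometric $C^{1,\alpha}$ metrics on a closed 8-manifold (Theorem 5.1(a));
- two closed 6-manifolds with $C^{1,\alpha}$ metrics that are not homotopy equivalent (Theorem 5.1(b)).

The idea is to use two different intertwining operators. The spaces differ by a twist along a compact group of symmetries. Below a radius $R$, representation theory matches their spectra. We design the geometry so that distances of at least $R$ do not change when the group moves one of the two points. Above $R$, the twist can then be undone by a measurable relabelling of the points.

Section 2 recalls the group theory, and Section 3 proves the resulting criterion. Sections 4 and 5 construct the surfaces and the manifolds. Section 6 draws a consequence for statistical inference.

*Notation.* The open ball of radius $\rho$ about $x$ is $B_\rho(x)$. Abelian groups are written additively, and compact groups carry their Haar probability measure. Surfaces and manifolds carry their intrinsic distance and their volume. The spaces we compare have equal volumes, so these may be normalised to one. A polyhedral surface is a surface that is flat apart from finitely many cone points.

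## 2. Classical isospectral quotients

Let $V$ be a Euclidean space or a finitely generated abelian group. Let $A$ be a torus or a finite abelian group, and let $b:V\times V\to A$ be continuous and biadditive. The set $G=V\times A$ is a unimodular group under
$$(v,a)(v',a')=(v+v',\,a+a'+b(v,v')),$$
and $A$ is central in it. With $[y,v]:=b(y,v)-b(v,y)$, conjugation is given by
$$(y,0)(v,a)(y,0)^{-1}=(v,\,a+[y,v]).\tag{2.1}$$

Let $\Lambda\subset V$ be a discrete cocompact subgroup with $b(\Lambda,\Lambda)=0$. Each homomorphism $\varphi:\Lambda\to A$ defines a discrete cocompact subgroup
$$\Gamma(\Lambda,\varphi):=\{(v,\varphi(v)):v\in\Lambda\}\subset G.$$
For such a subgroup $\Gamma$ and a character $\chi$ of $A$, put
$$\mathcal H_\chi(\Gamma):=\{f\in L^2(\Gamma\backslash G): f(ag)=\chi(a)f(g)\text{ for }a\in A\}.$$
Then $L^2(\Gamma\backslash G)=\bigoplus_\chi\mathcal H_\chi(\Gamma)$, and $G$ acts unitarily on each summand by right translations. We write $\cong$ for unitary equivalence of these representations.

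The next two lemmas are classical. The first is the mechanism behind the deformations of Gordon and Wilson [9] and the families of Brooks, Gornet and Gustafson [3]. The second underlies the isospectral Heisenberg manifolds of [10].

**Lemma 2.1.** *If $\chi\circ\varphi'=\chi\circ(\varphi+[y,\cdot])$ on $\Lambda$ for some $y\in V$, then $\mathcal H_\chi(\Gamma(\Lambda,\varphi))\cong\mathcal H_\chi(\Gamma(\Lambda,\varphi'))$.*

*Proof.* For a function with $f(ag)=\chi(a)f(g)$, invariance under $\Gamma(\Lambda,\varphi)$ reads $\chi(\varphi(v))f((v,0)g)=f(g)$. So the space depends on $\varphi$ only through $\chi\circ\varphi$. By (2.1), a left translation replaces $\varphi$ by $\varphi+[y,\cdot]$, and left translations commute with right translations. ∎

**Lemma 2.2.** *Let $V=\mathbb R^2\times\mathbb R^2$, $A=\mathbb R/\mathbb Z$ and $b((s,u),(s',u'))=s\cdot u'$. Let $\Lambda=l_1\mathbb Z\times\dots\times l_4\mathbb Z$ with positive integers $l_j$. For a given nontrivial $\chi$, the equivalence class of $\mathcal H_\chi(\Gamma(\Lambda,0))$ depends only on $l_1l_2l_3l_4$.*

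*Proof.* Write $\chi(a)=e^{2\pi ina}$ with $n\ne0$, and expand
$$f((s,u),0)=\sum_\xi f_\xi(s)e^{2\pi i\xi\cdot u},\qquad \xi\in l_3^{-1}\mathbb Z\times l_4^{-1}\mathbb Z.$$
Invariance means $f_\xi(s+\lambda)=f_{\xi+n\lambda}(s)$ for $\lambda\in l_1\mathbb Z\times l_2\mathbb Z$. Choosing one $\xi$ in each class thus identifies the space with $n^2l_1l_2l_3l_4$ copies of $L^2(\mathbb R^2)$. On $F(s):=f_\xi(s-\xi/n)$, the element $((s',u'),a)$ acts by $F(s)\mapsto\chi(a+s\cdot u')F(s+s')$. This action depends on neither $\xi$ nor $\Lambda$. ∎

## 3. The $\rho$-Laplacian of a quotient

### 3.1. Definitions

For a compact mm-space $(X,d,\mu)$ whose measure has full support, set
$$T_\rho f(x):=\int_{B_\rho(x)}f\,\mathrm d\mu,\qquad h_\rho(x):=\mu(B_\rho(x)).$$
The $\rho$-Laplacian of [4] is $\Delta^\rho=\rho^{-2}(\mathrm{Id}-h_\rho^{-1}T_\rho)$. For $K$ points with the uniform probability measure, the auxiliary graph Laplacian of [14] is $K^{-1}(h_\rho-T_\rho)$. The following definition gives equal spectra, with multiplicities, in both normalisations.

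**Definition 3.1.** Two mm-spaces $X_1,X_2$ are *uniformly isospectral* if, for every $\rho>0$, some unitary map $L^2(X_1)\to L^2(X_2)$ intertwines both $T_\rho$ and multiplication by $h_\rho$. They have *the same local distributions of distances* if some isomorphism of measure spaces $\Phi:X_1\to X_2$ satisfies $h_\rho\circ\Phi=h_\rho$ for all $\rho$.

Let $(Z,d)$ be a proper metric space with a Radon measure $m$ of full support. Let the group $G$ of Section 2 act on $Z$ continuously, properly and cocompactly, by measure-preserving isometries. We assume that there is a relatively compact Borel set $Y\subset Z$, with a finite measure $\nu$, such that $(g,y)\mapsto gy$ identifies the measure space $G\times Y$ with $(Z,m)$ up to a null set.

If $\Gamma$ acts freely, we give $\Gamma\backslash Z$ the distance $\min_{\gamma\in\Gamma}d(z,\gamma z')$ and the measure that is locally $m$. We shall also use the averaged kernels
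$$\kappa_\rho(z,z'):=\int_A\mathbf 1\{d(z,az')<\rho\}\,\mathrm da,$$
which are functions on $(Z/A)^2$.

### 3.2. A criterion for uniform isospectrality

**Proposition 3.2.** *Let $\Gamma_i=\Gamma(\Lambda_i,\varphi_i)$ for $i=1,2$, and let $R>0$. Assume that:*

1. *$d(z,\gamma z)\ge2R$ for all $z\in Z$ and all nontrivial $\gamma\in\Gamma_1\cup\Gamma_2$;*
2. *if $d(z,z')\ge R$, then $d(z,az')=d(z,z')$ for all $a\in A$;*
3. *$\mathcal H_\chi(\Gamma_1)\cong\mathcal H_\chi(\Gamma_2)$ for every nontrivial $\chi$;*
4. *some measure-preserving homeomorphism $J$ of $Z/A$ conjugates the action of $\Gamma_1$ to that of $\Gamma_2$ and preserves every $\kappa_\rho$.*

*Then $X_1=\Gamma_1\backslash Z$ and $X_2=\Gamma_2\backslash Z$ are uniformly isospectral and have the same local distributions of distances.*

**Remark 3.3** (Role of the assumptions). If $\Lambda_1=\Lambda_2$, assumption 4 holds with $J$ the identity. Assumption 2 is what carries the argument beyond the radii at which balls project injectively. The geometric work in Sections 4 and 5 consists mainly in achieving it.

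*Proof of Proposition 3.2.* The map $J$ descends to a measure-preserving bijection $\bar J:X_1/A\to X_2/A$.

*Radii $\rho\le R$.* By assumption 1, for given $z,z'$ at most one $\gamma\in\Gamma_i$ satisfies $d(z,\gamma z')<\rho$. Regard functions on $X_i$ as $\Gamma_i$-invariant functions on $Z$. Unfolding the integral gives
$$T_\rho f(z)=\int_Z\mathbf 1\{d(z,z')<\rho\}f(z')\,\mathrm dm(z').\tag{3.1}$$
In the coordinates $G\times Y$ this becomes
$$T_\rho f(g,y)=\int_G\int_Y\mathbf 1\{d(y,g'y')<\rho\}\,f(gg',y')\,\mathrm d\nu(y')\,\mathrm dg'.$$
Thus, on
$$L^2(X_i)=\bigoplus_\chi\mathcal H_\chi(\Gamma_i)\otimes L^2(Y),$$
the operator $T_\rho$ is an integral of right translations tensored with operators on $L^2(Y)$. These operators do not depend on $i$, are uniformly bounded, and vanish for $g'$ outside a compact set. Moreover, $h_\rho(g,y)=m(B_\rho(y))$ depends only on $y$. For nontrivial $\chi$, the equivalence in assumption 3, tensored with the identity, therefore intertwines both $T_\rho$ and $h_\rho$.

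The summand of the trivial character is $L^2(X_i/A)$. On it, the kernel in (3.1) may be replaced by $\kappa_\rho$. Hence $\bar J$ intertwines $T_\rho$ on this summand and preserves $h_\rho=T_\rho1$.

*Radii $\rho\ge R$.* If one of the numbers $d(z,az')$, $a\in A$, is at least $\rho$, then all of them are equal, by assumption 2. Consequently $\mathbf 1\{d(z,z')<\rho\}=\kappa_\rho(z,z')$. The kernel of $T_\rho$ on $X_i$ is then
$$\max_{\gamma\in\Gamma_i}\kappa_\rho(z,\gamma z').$$
This is a function on $(X_i/A)^2$, and $\bar J$ preserves it.

A fundamental domain for $\Lambda_i$ in $V$ identifies $X_i$ with $(X_i/A)\times A$ as a measure space. So $\Phi:=\bar J\times\mathrm{id}_A$ is an isomorphism of measure spaces that preserves the kernel of $T_\rho$, and with it $h_\rho$. Composition with $\Phi^{-1}$ is the required unitary map.

In both ranges $h_\rho$ is $A$-invariant and preserved by $\bar J$. Hence $h_\rho\circ\Phi=h_\rho$ for all $\rho$. ∎

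## 4. Uniformly isospectral surfaces

**Theorem 4.1.** *For every $N$, each of the following classes contains $N$ connected orientable surfaces that are pairwise non-isometric, are uniformly isospectral, and have the same local distributions of distances:*

*(a) closed polyhedral surfaces;*

*(b) compact flat surfaces with $C^\infty$ boundary.*

We treat the two classes together. Let $I$ be a circle of length 2 in case (a), and an interval of length 1 in case (b). A *piece* is a compact orientable surface with designated copies of $I$ in its boundary, called *ends*, near which it is a metric product $I\times[0,\delta)$. In case (a), a piece is polyhedral and has no other boundary. In case (b), it is flat and its remaining boundary is smooth. Gluing pieces along all their ends produces a surface of the corresponding class.

### 4.1. A double cover that forgets the sheet

**Lemma 4.2.** *In each case there are a connected piece $D$ with two ends and a double cover $\hat D\to D$ with the following properties. The cover is trivial over each end. It is branched at two cone points in case (a) and unbranched in case (b). Its deck involution $\sigma$ satisfies*
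$$d_{\hat D}(z,z')=d_{\hat D}(z,\sigma z')$$
*whenever $z$ and $z'$ lie over different ends.*

*Proof.* The projection preserves lengths. It therefore suffices to show that $z$ can be joined to each of $z'$ and $\sigma z'$ by a lift of a shortest path of $D$.

(a) In the flat cylinder $I\times[-1,1]$, choose antipodal points $p,p'$ on the middle circle. Slit the cylinder along the two open arcs between them. Into each slit sew a pocket, made of two unit squares glued to each other along three sides. The two free sides are attached to the two lips of the slit. Call the resulting cylinder $D$, and let $\hat D$ be the double cover branched at $p,p'$ and trivial over the ends.

A path between the ends that avoids $p$ and $p'$ has a subpath inside one pocket, running from one lip to the other. Let the endpoints of this subpath lie at distances $x$ and $x'$ from $p$ along the lips. The subpath meets one of the three glued sides, so its length is at least
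$$\min\{x+x',\ 2-x-x',\ 2\}=\min\{x+x',\ 2-x-x'\}.$$
This is the length of a path along the lips through $p$ or $p'$. Hence any two points on different ends are joined by a shortest path through a branch point. At that point, its lift can be continued on either sheet.

(b) Choose a smooth odd function $f$ with $|f|\le2/3$, supported in $\{1<|x|<7\}$ and equal to $2/3$ on a subinterval of $(1,7)$ of length $3\pi/2$. Give $[-7,7]\times[-\frac12,\frac12]$ the flat metric
$$(1-f(x)y)^2\,\mathrm dx^2+\mathrm dy^2.$$
Remove the open disc of radius $1/4$ about the origin to obtain $D$. Let $\hat D$ be the double cover defined by the winding number about the origin modulo 2. The half-turn $\tau(x,y)=(-x,-y)$ is an isometry of $D$.

Over the chosen subinterval, $D$ is isometric to the half annulus $\{1\le|\zeta|\le2,\ \operatorname{Im}\zeta\ge0\}$. A shortest path in it between the two straight sides consists of a tangent segment, an arc of the inner circle and another tangent segment. Each segment subtends an angle of at most $\arccos(1/2)<\pi/2$. The path therefore contains the midpoint $p$ of the inner arc.

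It follows that every shortest path from the left end of $D$ to the right end contains a subpath $\beta$ from $\tau p$ to $p$. Replacing $\beta$ by the reverse of $\tau\beta$ gives another shortest path. In the $(x,y)$-plane, the polar angle changes along $\beta$ by an odd multiple of $\pi$, and along $\tau\beta$ by the same amount. So the loop formed by $\beta$ and $\tau\beta$ has odd winding number. The lifts from $z$ of the two shortest paths thus end on different sheets. ∎

### 4.2. Proof of Theorem 4.1

*The group.* We use a variant of the Heisenberg groups in [3]. Let $\mathbb F$ be the field with $2^k$ elements, with basis $a_1,\dots,a_k$ over $\mathbb F_2$. For $s\in\mathbb Z^k$ write $\bar s=\sum_js_ja_j$. Take
$$A=\mathbb F,\qquad V=\mathbb Z^k\times\mathbb F,\qquad b((s,u),(s',u'))=\bar s\,u'.$$
Let $S\subset G$ consist of the $2k$ elements $(v,0)$, where $v$ runs through the bases of $\mathbb Z^k$ and $\mathbb F$. Then $S\cup A$ generates $G$.

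*Edge pieces.* Let $E_j$ be the quotient of $A\times\hat D$ by $(a+a_j,z)\sim(a,\sigma z)$. It is a disjoint union of copies of $\hat D$. The group $A$ acts on it with quotient $D$, and $a_j$ acts on each copy as $\sigma$. Identify the part over each end of $D$ equivariantly with $A\times I$, and glue $E_1,\dots,E_k$ in a row to obtain $E$.

Consider a path that crosses $E$ from one side to the other. For each $j$, it has a subpath that crosses a copy of $\hat D$ in $E_j$. By Lemma 4.2, we can move the endpoint of that subpath by $a_j$ without increasing its length. We then translate the rest of the path by $a_j$. Doing this for several $j$ in turn gives the following property.

> (∗) The final point of a path that crosses $E$ can be moved by any element of $A$, keeping the initial point and without increasing the length.

In particular, $E$ is connected.

*Vertex piece.* Choose a connected piece $P$ with $4k$ ends $I_e^\pm$, $e\in S$, and mark it as follows.

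In case (a), erect on a flat part of $P$ a triangular pyramid whose lateral edges have three different lengths. Make it so thin that its apex has a smaller cone angle than any other point of $P$ or $D$. Make it so small that its base vertices are the three cone points nearest to the apex, and the lateral edges are the unique shortest paths to them.

In case (b), cut from the interior of $P$ a small convex hole with smooth boundary and no Euclidean symmetry.

*The covering space.* Start from $G\times P$. For each $e\in S$ and each coset $gA$, attach a copy of $E$ with one side on $gA\times I_e^+$ and the other on $geA\times I_e^-$. On the first side $\{a\}\times I$ is glued to $\{ga\}\times I_e^+$, and on the second to $\{gea\}\times I_e^-$. Since $A$ is central and acts on $E$, the result does not depend on the representative $g$.

We obtain a connected surface $Z$ on which $G$ acts properly, cocompactly and isometrically. The action is free away from the branch points, so a fundamental domain serves as $Y$. The quotient $W=G\backslash Z$ is $P$ with $2k$ chains of copies of $D$ attached. We choose the identifications of the ends so that $W$ is orientable. In case (b), we take the marking hole so small that its boundary is strictly the shortest boundary component of $W$.

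*Assumption 2.* Call the union of a set $gA\times P$ and the copies of $E$ attached to it a *star*. Stars are compact and $A$-invariant, and $G$ permutes them transitively. Fix $R$ larger than their diameter in $Z$.

If $d(z,z')\ge R$, then no star contains both $z$ and a point of $Az'$. Every path from $z$ to such a point must therefore cross a copy of $E$. Since $A$ acts isometrically on all of $Z$, property (∗) applies to these paths. Hence all points of $Az'$ are at the same distance from $z$.

*Assumption 1.* By properness and cocompactness, the elements of $G$ that move some point by less than $2R$ lie in finitely many conjugacy classes. By (2.1), their $V$-components form a finite set. Take $\Lambda=n\mathbb Z^k\times\{0\}$, with $n$ odd and so large that $\Lambda\setminus\{0\}$ avoids this set. Then $b(\Lambda,\Lambda)=0$, and assumption 1 holds for every $\Gamma_\varphi:=\Gamma(\Lambda,\varphi)$.

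*Assumption 3.* Since $n$ is odd, $(s,0)\mapsto\bar s$ identifies $\Lambda/2\Lambda$ with $\mathbb F$. The homomorphisms $\varphi$ are thus the $2^{k^2}$ additive maps $\mathbb F\to\mathbb F$. Among them, the maps $[y,\cdot]$ are exactly the $2^k$ multiplications by elements of $\mathbb F$. If $\chi$ is nontrivial, every character of $\mathbb F$ has the form $\bar s\mapsto\chi(\bar su)$ for some $u\in\mathbb F$. So Lemma 2.1 applies to any $\varphi,\varphi'$.

By Proposition 3.2, the surfaces $X_\varphi=\Gamma_\varphi\backslash Z$ are uniformly isospectral and have the same local distributions of distances. They are connected and orientable, and they belong to the required class.

*Non-isometry.* Let $\psi:X_\varphi\to X_{\varphi'}$ be an isometry, and let $\pi,\pi'$ be the projections to $W$. In case (a), $\psi$ takes each copy of the apex to a copy of the apex, and the three lateral edges to the corresponding edges. In case (b), it takes each copy of the marking hole to such a copy, and near the hole it is a Euclidean symmetry of that hole. In both cases $\pi'\circ\psi=\pi$ on a nonempty open set.

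After the cone points and the boundary are removed, $\pi'\circ\psi$ and $\pi$ are local isometries defined on a connected Riemannian manifold. They therefore agree everywhere. So $\psi$ is an isomorphism of coverings of the regular part of $W$, which means that $\Gamma_\varphi$ and $\Gamma_{\varphi'}$ are conjugate in $G$. By (2.1), $\varphi'-\varphi$ is then a multiplication. We obtain $2^{k^2-k}$ isometry classes, and $k$ is arbitrary. ∎

## 5. Deformations and topology

**Theorem 5.1.** *There exist the following closed connected manifolds, with Riemannian metrics that are of class $C^{1,\alpha}$ for every $\alpha<1$ and smooth outside an embedded 4-torus:*

*(a) an 8-manifold with a continuous family of metrics, indexed by $t\in[0,\frac12]$, that are pairwise non-isometric and uniformly isospectral;*

*(b) two uniformly isospectral 6-manifolds of which exactly one is spin. In particular, they are not homotopy equivalent.*

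*In both cases the local distributions of distances are the same.*

**Remark 5.2** (Limit of the method). Assumption 2 forces shortest paths to branch. Suppose that $Z$ is unbounded and geodesic, and that $az'\ne z'$. On a long shortest path from $z$ to $z'$, take an interior point $z_1$ with $d(z_1,z')\ge R$. Then $d(z,az')=d(z,z_1)+d(z_1,az')$, so the segment from $z$ to $z_1$ extends to shortest paths to both $z'$ and $az'$.

This is impossible for a $C^{1,1}$ metric on a manifold without boundary, where the geodesic equation has unique solutions. The Hölder regularity in Theorem 5.1 is thus the best that Proposition 3.2 allows. We do not know whether closed examples with smooth metrics exist.

### 5.1. An exact formula for large distances

Let $V=\mathbb R^4$ and $A=\mathbb R^k/\mathbb Z^k$. Let $b$ be induced by a bilinear map to $\mathbb R^k$, also denoted by $b$. The torus $A$ acts on the unit sphere $S^{2k}\subset\mathbb C^k\oplus\mathbb R$ by multiplying the $j$-th complex coordinate by $e^{2\pi ia_j}$. Write $\eta^*$ for the vector field generated by $\eta\in\mathbb R^k$. Let $r\in[0,\pi]$ be the spherical distance from the north pole $(0,1)$.

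Fix a nondecreasing function $q:[0,\pi]\to[0,\frac12]$ with $q(0)=0$. We take it smooth on $(0,\pi]$, constant near $\pi$, and equal to $r(\log r)^2$ near $0$. Put
$$w:=(1-q^2)^{-1/2},\qquad H(r):=\int_0^rq,\qquad C:=\int_0^\pi\frac{\mathrm dr}{q(r)}<\infty.$$
Choose $\varepsilon>0$ so small that $R:=(6C+2\pi)\varepsilon\le\frac12$. On $Z=V\times S^{2k}$, define a Riemannian metric by
$$\|(\dot x,\dot\theta)\|^2=w(r)^2|\dot x|^2+\varepsilon^2\,|\dot\theta-b(x,\dot x)^*|^2.\tag{5.1}$$
This is a warped version of the bundle metrics used in [6]. The factor $w$ is modelled on the branching examples of Hartman and Wintner [11]; logarithmic variants appear in [1, Section 2.5].

The metric is smooth where $r>0$. Near $r=0$, the second derivatives of $q^2$ on the sphere are $O(|\log r|^4)$. So the metric is locally $W^{2,p}$ for all finite $p$, hence $C^{1,\alpha}$ for all $\alpha<1$.

The group $G$ acts properly and cocompactly by
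$$(v,a)(x,\theta)=\big(x+v,\ (a+b(v,x))\cdot\theta\big).$$
The action is isometric, because the term $b(v,\dot x)^*$ added to $\dot\theta$ cancels in (5.1). For $Y$ we take the points $(0,\theta)$ such that all complex coordinates of $\theta$ are positive reals.

**Lemma 5.3.** *If $|x-x'|\ge6C\varepsilon$, then*
$$d\big((x,\theta),(x',\theta')\big)=|x-x'|+\varepsilon H(r(\theta))+\varepsilon H(r(\theta')).\tag{5.2}$$

*Proof. Upper bound.* Let $x(\ell)$ run along the segment from $x$ to $x'$ at unit speed. Write the spherical component of a path over this segment as $\big(\int_0^\ell b(x,\dot x)\big)\cdot\vartheta(\ell)$. The squared speed of the path is then $w^2+\varepsilon^2|\dot\vartheta|^2$.

Let $\vartheta$ follow a meridian to the north pole with $\varepsilon|\dot r|=w^2q$, and wait there. Then let it leave along a meridian, under the same law, so that the path ends at $(x',\theta')$. Each meridian phase lasts at most $C\varepsilon$, so there is enough time. Since $w^2=1+w^2q^2$, the speed is
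$$\sqrt{w^2+w^4q^2}=w^2=1+\varepsilon q|\dot r|.$$
Its integral is the right-hand side of (5.2).

*Lower bound.* Take any path between the two points. Let $r_0$ be the minimum of $r$ on it, and set $c=w(r_0)\in[1,2)$. The fields $\eta^*$ are tangent to the level sets of $r$. By the Cauchy–Schwarz inequality, the speed is therefore at least
$$\sqrt{w^2|\dot x|^2+\varepsilon^2\dot r^2}\ \ge\ c|\dot x|+\varepsilon\sqrt{1-c^2/w^2}\;|\dot r|.$$
The function $(1-c^2/w^2)_+$ vanishes on $[0,r_0]$. On all of $(0,\pi]$ it satisfies
$$\sqrt{(1-c^2/w^2)_+}\ \ge\ \sqrt{(q^2-(c^2-1))_+}\ \ge\ q-\frac{c^2-1}{q}.$$
Along the path, $r$ goes from $r(\theta)$ to $r_0$ and then to $r(\theta')$. Thus the length is at least
$$c|x-x'|+\varepsilon H(r(\theta))+\varepsilon H(r(\theta'))-2C\varepsilon(c^2-1).$$
This exceeds the right-hand side of (5.2) by $(c-1)\big(|x-x'|-2(c+1)C\varepsilon\big)\ge0$. ∎

If $|x-x'|<6C\varepsilon$, a path through the north poles has length less than $R$. Hence (5.2) applies to every pair of points at distance at least $R$. Its right-hand side is unchanged when $A$ acts on $\theta'$, so assumption 2 holds. Since $d\ge|x-x'|$, assumption 1 holds whenever $\Lambda\subset\mathbb Z^4$.

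The quotients $\Gamma(\Lambda,\varphi)\backslash Z$ are $S^{2k}$-bundles over the torus $V/\Lambda$. Their metrics are smooth outside the section $r=0$.

### 5.2. Proof of Theorem 5.1(a)

Take $k=2$, $V=\mathbb C^2$, $A=\mathbb C/\mathbb Z[i]$ and $\Lambda=\mathbb Z[i]^2$, with
$$b((s,u),(s',u'))=su',\qquad\varphi_t(s,u)=t\operatorname{Im}u.$$
Put $X_t=\Gamma(\Lambda,\varphi_t)\backslash Z$. The maps $(x,\theta)\mapsto(x,\varphi_t(x)\cdot\theta)$ descend to diffeomorphisms $X_0\to X_t$. Pulling back gives a continuous family of metrics on $X_0$.

A nontrivial character of $A$ has the form $\chi(a)=e^{2\pi i\operatorname{Re}(\xi a)}$ with $\xi\in\mathbb Z[i]\setminus\{0\}$. The real bilinear form $\operatorname{Re}(\xi[\cdot,\cdot])$ on $V$ is nondegenerate. So every character of $\Lambda$ equals $\chi\circ[y,\cdot]$ for some $y\in V$. Lemma 2.1 and Proposition 3.2 now give all the assertions except non-isometry. For that, we recover $t$ from the metric space $X_t$.

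The torus $V/\Lambda$ has diameter 1. By (5.2), the largest distance from a point $z\in X_t$ is
$$1+\varepsilon H(r(z))+\varepsilon H(\pi).$$
As $H$ is strictly increasing, any isometry $\psi:X_t\to X_{t'}$ preserves $r$. By (5.1), the unique point of $\{r=\pi\}$ nearest to $z$ is the south pole of the fibre through $z$. Thus $\psi$ maps fibres to fibres, by isometries of round spheres that preserve each pole. Its restriction to $\{r=0\}$ is an isometry of $V/\Lambda$.

On $\{r>0\}$, the map $\psi$ is smooth by the Myers–Steenrod theorem. It therefore preserves the distribution $\dot\theta=b(x,\dot x)^*$, which is orthogonal to the fibres. Consequently, the holonomy of this distribution along a loop in $V/\Lambda$ is conjugate in $O(4)$ to the holonomy along the image loop.

For $a\in A$, let $\|a\|$ be the distance from $a$ to $\mathbb Z[i]$. It is determined by the eigenvalues of the rotation $a$, so it is invariant under inversion and under conjugation in $O(4)$.

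Through $x=(s,u)$ pass exactly four unoriented closed geodesics of $V/\Lambda$ of length 1. Their directions are $v=(1,0),(i,0),(0,1),(0,i)$. Each satisfies $b(v,v)=0$, so the horizontal lift starting at $(x,\theta)$ ends at $(x+v,\,b(x,v)\cdot\theta)$. Returning to the original fibre by $(v,\varphi_t(v))^{-1}$ shows that the holonomy is $[x,v]-\varphi_t(v)$. The four values are
$$-u,\qquad-iu,\qquad s,\qquad is-t.$$
The minimum over $x$ of the sum of their norms is therefore an isometry invariant. Since $\|is\|=\|s\|$, the triangle inequality gives
$$\min_{s,u}\big(2\|u\|+\|s\|+\|is-t\|\big)=\|t\|=t.$$
Hence $t=t'$. ∎

### 5.3. Proof of Theorem 5.1(b)

Take $k=1$ and the group of Lemma 2.2. In the coordinates $(s_1,s_2,u_1,u_2)$, let
$$\Lambda_1=\mathbb Z\times\mathbb Z\times2\mathbb Z\times2\mathbb Z,\qquad\Lambda_2=\mathbb Z\times2\mathbb Z\times\mathbb Z\times2\mathbb Z.$$
Put $\Gamma_i=\Gamma(\Lambda_i,0)$ and $X_i=\Gamma_i\backslash Z$. Pairs of this kind give the isospectral magnetic fields of [8]. Assumption 3 follows from Lemma 2.2.

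For assumption 4, note that $Z/A=V\times[0,\pi]$. By $G$-invariance, $\kappa_\rho((x,r),(x',r'))$ depends on $x$ and $x'$ only through $x-x'$. Let $U$ be an orthogonal map of $V$ that preserves the symplectic form $[\cdot,\cdot]$. The identity
$$b(x,\mathrm dx)=\tfrac12[x,\mathrm dx]+\tfrac12\,\mathrm d\big(b(x,x)\big)$$
shows that
$$(x,\theta)\mapsto\Big(Ux,\ \tfrac12\big(b(Ux,Ux)-b(x,x)\big)\cdot\theta\Big)$$
is an isometry of (5.1), and it commutes with $A$. These maps $U$ form the group $U(2)$, which is transitive on spheres about the origin. So $\kappa_\rho$ depends only on $|x-x'|$, $r$ and $r'$. The exchange of $s_2$ and $u_1$ is orthogonal and maps $\Lambda_1$ onto $\Lambda_2$, so it provides $J$. Proposition 3.2 therefore applies.

It remains to compare the topology. The manifold $X_i$ is the unit sphere bundle of $L_i\oplus\mathbb R$, where $L_i=\Gamma_i\backslash(V\times\mathbb C)$ is a complex line bundle over $V/\Lambda_i$. The connection $\mathrm d-2\pi i\,b(x,\mathrm dx)$ shows that $c_1(L_i)$ is represented, up to sign, by
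$$\mathrm ds_1\wedge\mathrm du_1+\mathrm ds_2\wedge\mathrm du_2.$$
The nonzero periods of this form on coordinate tori are $2,2$ for $\Lambda_1$ and $1,4$ for $\Lambda_2$. So $c_1(L_1)$ is even and $c_1(L_2)$ is not.

The base is parallelisable, so $TX_i$ is stably isomorphic to the pullback of $L_i$. The bundle has a section, so pullback is injective on cohomology modulo 2. Therefore the second Stiefel–Whitney class of $X_1$ vanishes and that of $X_2$ does not. By Wu's theorem, the Stiefel–Whitney classes of closed manifolds are homotopy invariants. ∎

## 6. Consequences for statistical inference

The procedures of [14] are applied to finite spaces. Our surfaces have arbitrarily fine discretisations that remain exactly isospectral.

**Corollary 6.1.** *Take the surfaces constructed for Theorem 4.1, with their projections to $W$. Let $Q\subset W$ be a nonempty finite set containing no branch point. Equip its preimages in these surfaces with the restricted distances and the uniform measures. The resulting finite spaces are uniformly isospectral and have the same local distributions of distances. There is $\delta>0$ such that they are pairwise non-isomorphic whenever $Q$ is $\delta$-dense.*

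*Proof.* Apply Proposition 3.2 to the preimage of $Q$ in $Z$, with the restricted distance and the counting measure. Assumptions 1–3 are inherited, and assumption 4 holds with $J$ the identity.

If $Q$ is $\delta$-dense, so are its preimages, by path lifting. Each finite space is then within Gromov–Hausdorff distance $\delta$ of its surface. The surfaces are at positive distances from one another, which gives the last claim. ∎

**Remark 6.2** (Two-sample tests). Let $Q$ be random, with any law carried by such $\delta$-dense sets. Its preimages in two of the surfaces define two populations of finite mm-spaces. For small $\delta$, no member of one population is isomorphic to a member of the other, yet the whole process of spectra indexed by $\rho$ has the same law in both. Any test based on $\rho$-spectra therefore rejects with the same probability as when both samples come from one population, whatever the sample sizes. Adding the local distributions of distances does not change this. The statement concerns the lifted sets of Corollary 6.1, and we make no claim about points sampled independently from each surface.
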